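# A SHORT PROOF OF PERFECT SAMPLING FOR MONOTONE HARRIS CHAINS ON A BOUNDED INTERVAL

Claude

*Autonomous unpublished manuscript*

Corcoran and Tweedie gave an algorithm for sampling the invariant law of a stochastically monotone Harris chain on $[0,K]$, using a one-step small set $[0,c]$ of positive invariant measure and inverse distribution function updates. We give a short, self-contained proof of their theorem that the algorithm terminates and is exact, counting only regenerations before the sampling time. The proof rests on one observation: the transition law of their upper process is at least a constant multiple of that of the chain. It also gives an explicit geometric tail bound for the backward coupling time.

*AMS subject classifications.* 60J10, 65C05.

*Key words and phrases.* Backward coupling, coupling from the past, Harris chains, small sets, stochastic monotonicity.

**1. Introduction.** Since the work of Propp and Wilson [9], backward coupling has been a standard way of drawing exactly from the invariant law $\pi$ of a Markov chain. On a continuous space one needs a device to make paths meet. Murdoch and Green [7] used the splitting construction of Nummelin [8] for this when the whole space is small. Corcoran and Tweedie [2] allowed a proper small set $C$. For monotone chains they ran a single upper process, whose arrival in $C$ certifies that every path is ready to regenerate.

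Splitting can destroy monotonicity, so this upper process is in general not a copy of the chain. It is a bounding chain, or envelope, in the language of [5, 1], and recurrence of the chain does not by itself bring it down to $C$. The main theorem of [2], Theorem 4.1, says that the algorithm nevertheless succeeds if all updates are made by inverse distribution functions. Kendall [6] and Fill and Huber [3] reconcile order with regeneration in other settings, by constructing different couplings. We know of no proof of the theorem of [2] other than the original.

That proof builds a successful run by hand. It first shows that $C$ can be reached in one step from its top point, and distinguishes two cases according to which part of the split law allows this. It then selects a sequence of inputs driving the chain into $C$, enlarges this to a box of positive measure, truncates the box to control the split updates, and prescribes a run of coin tosses. Monotonicity in the starting state lets the attempt be repeated. Exactness is deduced from sandwiching, a funneling property and a theorem of Foss and Tweedie [4].

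In this paper we replace the construction of a successful run by one inequality. If $P$ and $Q$ are the transition laws of the chain and of the upper process, and $\varepsilon$ is the regeneration probability, then

$$Q\ \ge\ \min(\varepsilon,1-\varepsilon)\,P .$$

So the upper process can reach every set that the chain can. The inequality comes from the familiar fact that a quantile of a mixture lies between the corresponding quantiles of its components. The remaining steps, independent blocks and comparison with a stationary path, are those of Propp and Wilson [9], and we give them in full. Neither funneling nor the theorem of [4] is needed.

Section 2 states the assumptions and the construction, which are those of [2]. Section 3 contains the whole proof. Section 4, which the proof does not use, comments on the resulting bound and corrects an endpoint in the stopping rule printed in [2].

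**2. Stochastic recursive sequences and splitting.** Let $P$ be a transition law on $\mathsf X=[0,K]$, $K<\infty$, with an invariant probability measure $\pi$. As in Sections 3.2 and 4.2 of [2], we assume the following.

(i) The chain is *stochastically monotone*: $P(x,[0,y])$ is nonincreasing in $x$ for each $y$.

(ii) The chain is *Harris recurrent*: from every starting point, each set of positive $\pi$-measure is visited infinitely often almost surely.

(iii) There are a set $C=[0,c]\subseteq\mathsf X$ with $\pi(C)>0$, a number $0<\varepsilon<1$ and a probability measure $\varphi$ such that $P(x,\cdot)\ge\varepsilon\varphi(\cdot)$ for $x\in C$.

Define the residual law $R$ by

$$P(x,\cdot)=\varepsilon\varphi(\cdot)+(1-\varepsilon)R(x,\cdot),\qquad x\in C. \tag{1}$$

By (i), $R(x,[0,y])$ is also nonincreasing in $x$.

The inverse distribution function of a law $\mu$ on $\mathsf X$ is $q_\mu(u)=\min\{y:\mu[0,y]\ge u\}$, $0<u<1$. It satisfies

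$$q_\mu(u)\le y\iff u\le\mu[0,y], \tag{2}$$

and so carries the uniform law to $\mu$. Write $f(x,\cdot)$, $f_R(x,\cdot)$ and $f_\varphi$ for the inverse distribution functions of $P(x,\cdot)$, $R(x,\cdot)$ and $\varphi$. Both $f$ and $f_R$ are nondecreasing in $x$.

Let $\xi_n,H_n$, $n\in\mathbb Z$, be independent, with $\xi_n$ uniform on $(0,1)$, $\mathsf P(H_n=0)=\varepsilon$ and $\mathsf P(H_n=1)=1-\varepsilon$. The split chain moves from time $n$ to time $n+1$ by the random map

$$F_n(x)=\begin{cases} f(x,\xi_n), & x>c,\\ f_R(x,\xi_n), & x\le c,\ H_n=1,\\ f_\varphi(\xi_n), & x\le c,\ H_n=0.\end{cases} \tag{3}$$

By (1), $F_n(x)$ has law $P(x,\cdot)$. The upper process moves by

$$G_n(x)=\max\{F_n(x),\,F_n(x\wedge c)\}. \tag{4}$$

These are the recursions (11) and (12) of [2]. For $s\le t$ we write

$$X^s_t(x)=F_{t-1}\circ\cdots\circ F_s(x),\qquad U^s_t=G_{t-1}\circ\cdots\circ G_s(K)$$

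for the two processes started at time $s$, so that $X^s_s(x)=x$ and $U^s_s=K$.

The map $F_n$ is nondecreasing on each of $[0,c]$ and $(c,K]$. If $x\le y$, then $F_n(x)\le F_n(y\wedge c)$ when $x\le c$, and $F_n(x)\le F_n(y)$ when $x>c$. Hence

$$F_n(x)\le G_n(y),\qquad x\le y. \tag{5}$$

**3. The monotone algorithm.**

3.1. *Minorizing the upper process.* Let $Q(x,A)=\mathsf P(G_0(x)\in A)$ be the transition law of the upper process, and put $\alpha=\min(\varepsilon,1-\varepsilon)$.

LEMMA 3.1. *In the setting of Section 2, $Q(x,A)\ge\alpha P(x,A)$ for every $x\in\mathsf X$ and every Borel set $A$.*

PROOF. For $x\le c$ we have $G_0(x)=F_0(x)$, so $Q(x,\cdot)=P(x,\cdot)$. Let $x>c$ and put $y=f(x,\xi_0)$. By (2), (i) and (1),

$$\xi_0\ \le\ P(x,[0,y])\ \le\ P(c,[0,y])\ =\ \varepsilon\,\varphi[0,y]+(1-\varepsilon)\,R(c,[0,y]).$$

So at least one of $\varphi[0,y]$ and $R(c,[0,y])$ is at least $\xi_0$. By (2), this means that $f_\varphi(\xi_0)\le y$ or $f_R(c,\xi_0)\le y$. These are the two possible values of $F_0(c)$, and the independent coin $H_0$ selects each with probability at least $\alpha$. Therefore

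$$\mathsf P\big(G_0(x)=f(x,\xi_0)\mid\xi_0\big)\ge\alpha .$$

Integrating over the event $\{f(x,\xi_0)\in A\}$ gives the result. □

3.2. *Successful backward coupling.* In our notation the sampler of [2] is as follows.

MONOTONE COUPLING ALGORITHM.

1. *For $n=1,2,\ldots$, run the upper process from $K$ at time $-n$, always with the same variables $(\xi_t,H_t)$.*

2. *Stop at*

$$T=\min\{n\ge1:\ U^{-n}_r\in C\text{ and }H_r=0\text{ for some } -n<r<0\}, \tag{6}$$

*where $\min\emptyset=\infty$, and let $r$ be the earliest such time for $n=T$.*

3. *Start the split chain at $f_\varphi(\xi_r)$ at time $r+1$, and return its value $Y$ at time $0$.*

The next result is Theorem 4.1 of [2], with a tail bound added.

THEOREM 3.2. *Assume* (i)–(iii), *and use the inverse distribution function updates* (3) *and* (4). *Then $T$ is a successful backward coupling time: almost surely $T<\infty$ and*

$$X^{-n}_0(x)=Y\qquad\text{for all } n\ge T \text{ and all } x\in\mathsf X. \tag{7}$$

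*The output $Y$ has law $\pi$. Moreover, for all integers $N,k\ge1$,*

$$\mathsf P\big(T>k(N+1)\big)\le\big(1-\varepsilon\alpha^NP^N(K,C)\big)^k. \tag{8}$$

PROOF. For $j\ge1$ put $s_j=-j(N+1)$ and

$$E_j=\{U^{s_j}_{s_j+N}\in C,\ H_{s_j+N}=0\}.$$

On $E_j$ we have $T\le j(N+1)$. The events $E_j$ depend on disjoint blocks of the variables $(\xi_t,H_t)$, so they are independent. Iterating Lemma 3.1 gives

$$\mathsf P(E_j)=\varepsilon\,Q^N(K,C)\ge\varepsilon\alpha^NP^N(K,C).$$

This proves (8). By (ii) and (iii), $P^N(K,C)>0$ for some $N\ge1$, so $T<\infty$ almost surely.

Now let $n\ge T$ and $x\in\mathsf X$. Since $X^{-n}_{-T}(x)\le K=U^{-T}_{-T}$, repeated use of (5) gives $X^{-n}_r(x)\le U^{-T}_r\le c$. As $H_r=0$, it follows that $X^{-n}_{r+1}(x)=f_\varphi(\xi_r)$, which proves (7).

Finally, let $Z\sim\pi$ be independent of all the $(\xi_t,H_t)$. For each fixed $n$, the variable $X^{-n}_0(Z)$ has law $\pi$, and by (7) it equals $Y$ on $\{T\le n\}$. So for every Borel set $A$,

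$$|\mathsf P(Y\in A)-\pi(A)|\le\mathsf P(T>n)\to0 .\qquad\square$$

The statement in [2] permits any version of the inverse distribution functions, with $f$ and $f_R$ measurable and nondecreasing in $x$. This is covered as well. Two versions of $q_\mu$ agree at almost every $u$, so a change of version leaves the laws of $F_0(x)$ and $G_0(x)$ unchanged for each $x$, and Lemma 3.1 remains true. The inequality (5) uses only monotonicity in $x$. The proof of the theorem therefore applies as written.

**4. Convergence rates and examples.**

4.1. *The tail bound.* Assumption (ii) and the condition $\pi(C)>0$ were used only to find $N\ge1$ with $P^N(K,C)>0$. This weaker condition is also necessary for termination. If it fails, then (5) gives $U^s_t\ge X^s_t(K)>c$ almost surely for all $s<t$, and $T=\infty$.

The analytic bounds in Sections 4.3 and 5 of [2] are for the special choice $\varphi=P(c,\cdot)$. As observed there, the upper process is then the chain itself. Thus $Q=P$, and the factor $\alpha^N$ may be dropped from (8). The bound (8) holds for every $\varphi$ satisfying (iii), and in this generality the comparison $Q^N\ge\alpha^NP^N$ behind it cannot be improved.

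To see this, fix $N\ge1$ and take $K=N+1$, $c=1$ and

$$P(x,\cdot)=\alpha\,\delta_{(x-1)^+}+(1-\alpha)\,\delta_K .$$

Let $\varphi=\delta_0$ and $R(x,\cdot)=\delta_K$ if $\varepsilon\le1/2$, and interchange these otherwise. From $x>1$ the upper process moves to $x-1$ when $\xi_n\le\alpha$ and the coin selects $\delta_0$, which has probability $\alpha^2$. Otherwise it moves to $K$. Hence $Q^N(K,C)=\alpha^{2N}=\alpha^NP^N(K,C)$.

4.2. *The endpoint in the stopping rule.* Formula (13) of [2], as printed, also allows $r=0$ in (6). Call the resulting time $T'$. A regeneration at $r=0$ takes effect only at time $1$, so one must either exclude it, as we have done, or read the sample at time $1$.

Theorem 3.2 covers the second convention too. Since $T'\le T$, the time $T'$ is almost surely finite and satisfies (8). For the shifted sequence $(\xi_{t+1},H_{t+1})$, the time (6) equals $T'+1$. Hence all paths started at or before time $-T'$ agree at time $1$, and their common value has law $\pi$.

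Allowing $r=0$ while reading the sample at time $0$ can give the wrong law. Take $0<c<K$, let $\varphi$ be uniform on $C$, and put

$$P(x,\cdot)=\varepsilon\varphi+(1-\varepsilon)\delta_{x\wedge c}.$$

Then (i)–(iii) hold with $\pi=\varphi$, and $U^{-1}_0\in C$ always. On the event $\{H_{-1}=1,\ H_0=0\}$ we have $T'=1$ and $X^{-1}_0(0)=0$. So $X^{-T'}_0(0)$ has an atom at $0$, whereas $\pi$ has none.

## REFERENCES

[1] BUŠIĆ, A., GAUJAL, B. and VINCENT, J.-M. (2008). Perfect simulation and non-monotone Markovian systems. In *Proceedings of the 3rd International Conference on Performance Evaluation Methodologies and Tools (ValueTools 2008)*.

[2] CORCORAN, J. N. and TWEEDIE, R. L. (2001). Perfect sampling of ergodic Harris chains. *Ann. Appl. Probab.* **11** 438–451.

[3] FILL, J. A. and HUBER, M. (2010). Perfect simulation of Vervaat perpetuities. *Electron. J. Probab.* **15** 96–109.

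[4] FOSS, S. G. and TWEEDIE, R. L. (1998). Perfect simulation and backward coupling. *Stochastic Models* **14** 187–203.

[5] HUBER, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.* **14** 734–753.

[6] KENDALL, W. S. (2004). Geometric ergodicity and perfect simulation. *Electron. Comm. Probab.* **9** 140–151.

[7] MURDOCH, D. J. and GREEN, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* **25** 483–502.

[8] NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

[9] PROPP, J. G. and WILSON, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.
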